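# Sharp Exponential Lower Bounds for Batch Reinforcement Learning: Two Actions and Deterministic Dynamics Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanette (2021) proved that evaluating a target policy, or finding a near optimal one, can require an exponentially large batch of trajectories. This holds even if the action-value function is linear and the best a priori data distribution is used. His instances have a continuum of actions. We show that *two actions* and *deterministic dynamics* suffice for both tasks, and we determine the dependence on the number of actions. With $A$ actions, dimension $d$ and effective horizon $H$, the required dataset has size about $\binom{d+H\ln A}{d}^{1/2}$ when $\ln A\ll d\le H\ln A$. On the hard instances, a batch algorithm attains this exponent, including its leading constant. In contrast, every deterministic two-action problem with a linear $Q^\star$ can be solved online with polynomially many queries.

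## 1 Introduction

A batch reinforcement learning (RL) algorithm works with data collected by a strategy that was fixed in advance. Typically the data are trajectories of behavior policies, and the task is *off-policy evaluation* (OPE) or *best policy identification* (BPI).

**Linear function approximation.** Suppose that the relevant action-value function is linear in known features, and let $H=1/(1-\gamma)$. Zanette (2021) lets an *oracle* choose the behavior policies and their starting states. He proves that OPE in dimension $d$ needs $\mathcal N(\gamma,d)$ queries and that BPI in dimension $d+1$ needs $2^{-d}\mathcal N(\gamma,d)$. For fixed $d$, the function $\mathcal N(\gamma,d)$ has order $H^{(d-1)/2}$.

**The size of the action space.** Both proofs hide the reward in a small cap of a continuous action set. With two actions, a uniformly random policy imitates any other policy for $L$ steps with probability $2^{-L}$, so a single choice hides very little. Zanette also gives an instance with $2d$ actions, but that bound excludes trajectory data, and rollouts solve the instance. This leaves the following question.

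> **How large must the best a priori batch of trajectories be when there are few actions?**

### 1.1 Contributions

Put $k=\ln A/\ln(1/\gamma)\approx H\ln A$. We show that

1. both tasks need $\exp(\Omega(d\ln(1+k/d)))$ queries on deterministic MDPs with $A\ge2$ actions, so the power $H^{(d-1)/2}$ already appears with two actions;
2. the exponent has the right order over all feature maps, and for $k\geq d$ it has the right leading constant on our instances;
3. batch and online RL are exponentially separated on the *entire* class of deterministic two-action MDPs with linear $Q^\star$.

There are two *technical* ingredients:

1. a combination lock whose correct actions are encoded exactly in the features, but which a fixed behavior policy can read only on exponentially few instances;
2. a design criterion for batch RL based on $k$-th moments of the features, where classical experimental design uses second moments.

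### 1.2 Literature

The oracle framework and the idea of deferring rewards through bootstrapping are due to Zanette (2021). Johnson et al. (2024) extend his results to several batches and note that their bounds do not hold for finite action spaces. The bounds of Wang et al. (2021a) and Amortila et al. (2020) concern one fixed data distribution.

The closest result with few actions is by Xiao et al. (2022). They use combination locks to prove exponential bounds for passively collected trajectories. Their MDPs are tabular and become easy once the oracle chooses the starting states.

The lower bounds of Weisz et al. (2021a, 2022) and Wang et al. (2021b) apply to adaptive learners, but they use sampling noise and a growing number of actions. Our online algorithm is a noiseless form of TensorPlan (Weisz et al., 2021b, 2022). Our main lemma adapts the Fourier method for random projections of Kaufman (1968) and Falconer (1982).

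## 2 Preliminaries

All MDPs are deterministic, have discount factor $\gamma$, and offer at most $A$ actions per state. The pair $(s,a)$ has reward $r(s,a)$ and successor $s^+(s,a)$. Rewards and the values of all policies lie in $[-1,1]$. Policies are Borel maps from states to distributions over actions.

We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for the unit ball of $\mathbb R^d$. The exponent $k$ satisfies
$$\gamma^k=1/A,\qquad (H-1)\ln A\le k\le H\ln A .$$

## 3 Batch Reinforcement Learning

A problem consists of a known class of MDPs with a common starting state $s^\star$. For OPE, each MDP comes with a target policy. Learning proceeds in four steps.

1. *Input.* The oracle receives the problem and a budget $n$.
2. *Query selection.* It lists starting states, behavior policies and trajectory lengths, with total length at most $n$. It may randomize.
3. *Data collection.* The batch algorithm receives the reward and successor of every visited pair.
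4. *Output.* For BPI it returns a policy. For OPE it is told the target policy $\pi$ and estimates $Q^\pi(s^\star,\cdot)$.

This is Zanette's policy-induced protocol, extended to random oracles and stochastic policies. Trajectories of length one give his policy-free queries.

**Evaluation criterion.** A learner is $(\epsilon,\delta)$-*sound* if, on every instance, its estimation error or suboptimality at $s^\star$ is less than $\epsilon$ with probability greater than $1-\delta$. The *query complexity* is the least budget of an $(\epsilon,1/3)$-sound learner.

**Online algorithms.** An online algorithm runs episodes from $s^\star$ and may base each action on everything it has observed.

## 4 Intuition

Take two candidate action-value functions whose difference at a feature $x$ is $x^\top w$, with $|w|=1$. Call this difference the *level*. If both candidates explain the reward at a pair of level $t>0$, some action in the next state has level at least $t/\gamma$.

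Levels cannot exceed one. Following these actions therefore separates the candidates within about $L$ steps, where $\gamma^L=t$. A policy that guesses succeeds with probability $A^{-L}=t^k$. The oracle does not know $w$, so its starting level is at best a coordinate of a random unit vector. This suggests that $1/\mathbb E|w_1|^k$ trajectories are needed.

The difficulty is to force the policy to guess. The features of a high-level state reveal $w$ approximately, and deterministic dynamics make them satisfy an exact linear equation in $w$. We add to each feature a random vector orthogonal to $w$, much longer than the gaps between actions. A policy then needs a far more precise estimate of $w$ than one state provides.

## 5 Exponential Lower Bounds

For $w$ uniform on the unit sphere of $\mathbb R^d$, define
$$\mathcal F(k,d)=\frac1{\mathbb E|w_1|^k}=\frac{\sqrt\pi\,\Gamma(\frac{d+k}2)}{\Gamma(\frac d2)\,\Gamma(\frac{k+1}2)} .$$
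This function increases in both arguments. For $k\ge1$, Stirling's formula gives
$$\ln\mathcal F(k,d)=\frac d2\ln\Big(1+\frac kd\Big)+\frac k2\ln\Big(1+\frac dk\Big)+O(\ln(d+k)).\tag{1}$$
Thus $\mathcal F(k,d)$ equals $\binom{d+k}{d}^{1/2}$ up to polynomial factors. For fixed $d$ it has order $k^{(d-1)/2}$.

### 5.1 Realizability Assumption

**Assumption 1.** There is a known map $\phi$ into the unit ball of $\mathbb R^{d+1}$ with the following property. In each instance, $Q^\star$ (for BPI) or the target's $Q^\pi$ (for OPE) equals $\phi(\cdot,\cdot)^\top\theta$ for some $|\theta|\le1$.

### 5.2 Off-Policy Evaluation and Best Policy Identification

**Theorem 1 (Lower Bound with Few Actions).** *For every $\eta\in(0,1)$ and $\epsilon\in(0,\frac12)$ there is a constant $C_0$ such that the following holds whenever $A\ge2$, $H\ge C_0$ and $d\ge C_0\ln A$. There are an OPE problem and a BPI problem, on the same class of deterministic MDPs with at most $A$ actions, that satisfy Assumption 1 and have query complexity at least*
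$$\frac1{6A}\min\Big\{\mathcal F\big((1-\eta)k,d\big),\ (2\epsilon)^{-(1-\eta)k}\Big\}.$$
*For deterministic oracles and behavior policies, the bound also holds for $(\epsilon,1/2)$-soundness.*

### 5.3 Matching Upper Bounds

Call a distribution $\mu$ over state-action pairs a *$(k,D)$-design* if
$$\sup_{s,a}|\phi(s,a)^\top z|^k\le D\;\mathbb E_{\mu}|\phi^\top z|^k\qquad\text{for all }z .$$

**Theorem 2 (Upper Bounds).** *Let $k\ge1$ and consider any deterministic OPE or BPI problem that satisfies Assumption 1.*

*(a) Run the uniformly random policy from states drawn from a $(k,D)$-design. Then $O(DAdH\ln^2(2kHD^{1/k}))$ queries determine the action-value function exactly with probability at least $3/4$.*

*(b) The feature map of Theorem 1 has a design with $D\le2\mathcal F(k,d)$. Every feature map has one with $D\le e^{O(\min\{d,k\})}(d+k)^{O(1)}\mathcal F(k,d)$.*

*(c) The query complexity is also at most $(2/\epsilon)^k\,\mathrm{poly}(A,H,\ln\frac1\epsilon)$.*

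Fix $\epsilon\le1/4$. Combining the two theorems with (1) has three consequences.

- In the range of Theorem 1, the worst-case query complexity is $\exp(\Theta(d\ln(1+k/d)))$, up to a factor $\mathrm{poly}(d,H,A)$.
- If $k\ge d$ and $d/\ln A\to\infty$, the worst case for our feature set is $\mathcal F(k,d)^{1+o(1)}$. For example, two actions and $H=d/\ln2$ give $2^{d+o(d)}$.
- If in addition $k/d\to\infty$, then $\mathcal F(k,d)^{1+o(1)}$ is the worst case over all feature maps.

## 6 Exponential Separation with Online Learning

**Proposition 3.** *Every deterministic two-action BPI problem that satisfies Assumption 1 can be solved online to accuracy $\epsilon<1/2$ with $O(d^2H\ln\frac1\epsilon)$ queries.*

The algorithm is essentially TensorPlan, and Appendix C gives the short proof. It uses nothing about our construction. Together with Theorem 1, it separates batch from online RL on this whole class.

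## 7 Proof of Theorem 1

Throughout, $C$ denotes constants that depend only on $\eta$ and $\epsilon$. The threshold $C_0$ is chosen last.

We may assume that
$$d\le\lceil k/\epsilon^2\rceil.\tag{2}$$
Indeed, comparison with Gaussian moments gives $\mathcal F(u,d)\ge(d/u)^{u/2}$ for $u\ge2$. In dimension $\lceil k/\epsilon^2\rceil\ge H\ln A$, the minimum in the theorem is therefore already its second term. Larger dimensions follow by padding with zeros.

Let $q_0=2^{8/\eta}$. Put $(q,b)=(A,1)$ if $A\le q_0$, and $(q,b)=(2,\lfloor\log_2A\rfloor)$ otherwise. In both cases
$$q\le q_0,\qquad A^{1-\eta/8}\le q^b\le A,\qquad b\ln2\le\ln A\le Cb .$$
Choose $\Lambda$ with $q_0e^{-\Lambda/6}\le\eta/24$, and set
$$\kappa=\frac{\Lambda}{Hb},\qquad g=\frac{2(1+\Lambda)}{Hb},\qquad k'=\Big(1-\frac\eta2\Big)k .$$
For large $C_0$ we have $\kappa b<1$, $\kappa k'\ge\Lambda/6$ and $qb\le(d-2)/20$.

### 7.1 Setup: State-Action Space and Feature Extractor

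**State space.** A *menu* is a family $(x_a)_{a\in[q]^b}$ of points of $\mathcal B$. The states are $s^\star$, a terminal state $s^\dagger$, and all pairs $(j,\text{menu})$ with a *counter* $j\ge1$. The counter of $s^\star$ is $0$.

**Actions and features.** In a menu state, action $a\in[q]^b$ has feature $(0,x_a)$. State $s^\star$ has two actions, with features $(1,\vec0)$ and $0$. State $s^\dagger$ has one action, with feature $0$.

### 7.2 Setup: MDP-specific Rewards and Transitions

An MDP $M_\pm$ is specified by a sign, orthonormal vectors $v_+,v_-\in\mathbb R^d$, and one *seed* for each counter value. A seed consists of a key $\zeta\in[q]^b$ and $qb$ vectors in $\mathbb R^d$. Put
$$\theta_\pm=\big(\pm\epsilon,\ v_\pm/\sqrt2\big),\qquad w=(v_+-v_-)/\sqrt2,\qquad Q_\pm=\phi^\top\theta_\pm .$$
The *level* of a pair is $\ell=Q_+-Q_-$. It equals $x_a^\top w$ in a menu state and $2\epsilon$ for the first action of $s^\star$.

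**Transition function.** If $\ell=0$ or $|\ell|\ge\gamma$, the successor is $s^\dagger$. Otherwise the counter increases by one, and the seed of the new counter generates a menu of *height* $t=|\ell|/\gamma$ and sign $\varsigma=\operatorname{sgn}\ell$, as follows. Write $v=v_\varsigma$, $v'=v_{-\varsigma}$ and $\omega=\varsigma w=(v-v')/\sqrt2$.

1. Let $\rho$ be the power of $1/2$ with $81\rho^2\le1-t<324\rho^2$. Let $c$ be the point nearest to $\omega$ in a fixed maximal $\rho$-separated subset of the unit sphere, so that $|c-\omega|\le\rho$. Let $\lambda=\lceil Ht/c^\top\omega\rceil/H$. We call $(\rho,c,\lambda)$ the *anchor*. Note that $\Delta:=\lambda c^\top\omega-t\in[0,1/H]$.

2. Let $\bar v$ be the normalized projection of $c$ onto $v'^\perp$, and let $E=\{c,v'\}^\perp$. The unnormalized projection is within $\rho$ of $v/\sqrt2$. Hence $\bar v^\top\omega\ge1/2$, and
$$p:=\frac{v}{\bar v^\top v}-\bar v\in E,\qquad |p|\le2\rho .$$

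3. Let $\xi_{il}$, for $i\in[b]$ and $l\in[q]$, be the projections of the seed vectors onto $E$. With $\sigma=\rho/\sqrt{bd}$, define
$$\beta_{il}=\frac\Delta b+\kappa t\,\mathbf 1\{l\ne\zeta_i\},\qquad Y_{il}=\sigma\xi_{il}^\top p+\frac{\beta_{il}}{\bar v^\top\omega},$$
$$x_a=\lambda c+\sum_{i=1}^b\big(\sigma\xi_{ia_i}-Y_{ia_i}\bar v\big).\tag{3}$$

4. If some $x_a$ lies outside $\mathcal B$, use instead the *fallback* menu, in which every $x_a$ equals $t\omega$.

Every $\xi\in E$ satisfies $\xi^\top\omega=(\bar v^\top\omega)\,\xi^\top p$. Therefore (3) gives
$$x_a^\top\omega=t\big(1-\kappa\operatorname{dist}(a,\zeta)\big),\qquad x_a^\top v'=\lambda c^\top v',\tag{4}$$
where dist is the Hamming distance.

**Reward function and target policy.** Let $V_\pm(s)=\max_aQ_\pm(s,a)$ and
$$r_\pm(s,a)=Q_\pm(s,a)-\gamma V_\pm(s^+(s,a)).$$
The target policy picks the first maximizer of $Q_++Q_-$. Neither the target policy nor the transitions depend on the sign of the MDP.

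### 7.3 Realizability

Call a pair *revealing* if $|\ell|\ge\gamma$.

**Lemma 1.** *On $M_\pm$, both $Q^\star$ and the target's action-value function equal $Q_\pm$. The rewards $r_+$ and $r_-$ agree at every pair that is not revealing. All rewards and policy values lie in $[-1,1]$.*

*Proof.* By definition, $Q_\pm$ is a bounded solution of the Bellman optimality equation.

Consider a generated menu of height $t$ and sign $\varsigma$. By (4), all actions tie under $Q_{-\varsigma}$, action $\zeta$ maximizes $Q_\varsigma$, and $V_+-V_-=\varsigma t$. The same holds for the fallback. So the target is optimal in both MDPs at every successor state, which proves the first claim.

At a pair with $0<|\ell|<\gamma$ we have $r_+-r_-=\ell-\gamma\varsigma t=0$. The rewards also agree if $\ell=0$.

If the successor is terminal, then $|r_\pm|=|Q_\pm|\le1$. Otherwise the reward is $\frac12(\phi-\gamma\phi')^\top(\theta_++\theta_-)$, where $\phi'$ is the feature of action $\zeta$ at the successor. This lies in $[-1,1]$ because $|\theta_++\theta_-|=1$.

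Finally, the levels $\ell_0,\ell_1,\dots$ of a trajectory keep their sign $\varsigma$ until termination. In $M_{-\varsigma}$, every action after the first is optimal. In $M_\varsigma$, the action at step $i+1$ loses $|\ell_i|/\gamma-|\ell_{i+1}|$, and the discounted losses telescope to at most $|\ell_0|$. So the action value of any policy lies between $Q_-$ and $Q_+$. ∎

### 7.4 Behavior Policies Cannot Read the Key

Draw $(v_+,v_-)$ uniformly. Draw the seeds independently, with uniform keys and standard Gaussian vectors. The key enters (3) only through a small shift of the Gaussian measurements $\xi_{il}^\top p$. The next lemma, proved in Appendix A, shows that such a shift is nearly undetectable for all but very few $p$.

**Lemma 2.** *For every $\alpha\in(0,1)$ there is $K_0\ge2$ with the following property. Let $1\le m\le N/20$ and $K\ge K_0$, and let $U$ be an $m\times N$ standard Gaussian matrix. Let $(F_a)$ be at most $2^m$ nonnegative Borel functions that sum to one. Then*
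$$G=\Big\{p\in\mathbb R^N:\ |p|\le K,\ \ \sum_a\sup_{\|z\|_\infty\le1}\mathbb E\,F_a(U,Up+z)>e^{\alpha m}\Big\}$$
*occupies at most a fraction $K^{-3N/4}$ of the ball of radius $K$.*

We take $\alpha=\eta/(24q_0)$, $m=qb$ and $N=d-2$. Define
$$K_\rho=\frac{2\rho\sigma}{g}=\frac{\rho^2H\sqrt b}{(1+\Lambda)\sqrt d},$$
and let $\rho_*>0$ solve $K_{\rho_*}=K_0$.

**Lemma 3 (One Step).** *Fix a behavior policy, a counter, a sign, and an anchor with $\rho\ge\rho_*$. There is an event determined by $(v_+,v_-)$, of probability at most*
$$\sqrt d\,(2\rho)^{d-1}K_\rho^{-3(d-2)/4},$$
*outside which the following holds for every height $t$ that produces this anchor. If $t'$ is the absolute level of the action chosen from the generated menu, then*
$$\mathbb E\big[(t')^{k'}\mid v_+,v_-\big]\le(\gamma t)^{k'}.$$

*Proof.* Condition on $v'$. This fixes $\bar v$ and $E$. Let $U$ have rows $\xi_{il}$, written in an orthonormal basis of $E$. The menu (3) is a fixed function of $U$ and of
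$$Y/g=U(\sigma p/g)+z,\qquad z_{il}=\frac{\beta_{il}}{g\,\bar v^\top\omega}\in[0,1].$$
Let $F_a(U,Y/g)$ be the probability that the policy chooses $a$ from this menu. Take it uniform if the menu leaves $\mathcal B$. The exceptional event is that $|\omega-c|\le\rho$ and $\sigma p/g\in G$, where $G$ comes from Lemma 2 with $K=K_\rho$.

*Probability of the event.* The event requires $|c^\top v'+1/\sqrt2|\le\rho$. This has probability at most $2\rho\sqrt d$, since the density of $c^\top v'$ is at most $\sqrt d$.

Given $v'$, the vector $v$ is uniform on an $N$-dimensional unit sphere, whose area exceeds the volume of the unit $N$-ball. The map $p\mapsto(\bar v+p)/|\bar v+p|$ is $1$-Lipschitz. So the conditional probability is at most $(2\rho)^NK_\rho^{-3N/4}$.

*The fallback is rare.* Except with probability $Ae^{-2d}$, we have $|\sum_i\xi_{ia_i}|\le3\sqrt{bd}$ for every $a$. Also $\lambda\le2$, and $K_\rho\ge2$ implies $bg\le\rho$. The component of $x_a$ orthogonal to $\omega$ then has norm at most $2\rho+6\rho+bg\le9\rho$. By (4), $|x_a|^2\le t^2+81\rho^2\le1$.

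*The moment bound.* Outside the exceptional event, (4) and the uniformity of $\zeta$ give
$$\mathbb E\,(t'/t)^{k'}\le e^{\alpha qb}\,q^{-b}\big(1+qe^{-\kappa k'}\big)^b+Ae^{-2d}\le A^{-1+\eta/4}+Ae^{-2d}.$$
Here we used $e^{\eta b/12}\le A^{\eta/8}$. For large $C_0$ the right side is at most $A^{-1+\eta/2}=\gamma^{k'}$. ∎

### 7.5 The Batch Algorithm Lacks Information

Let $R$ denote the minimum in Theorem 1.

**Lemma 4 (One Trajectory).** *For any starting state and behavior policy, a trajectory of length $T$ visits a revealing pair with probability at most $2TA/R$.*

*Proof.* Condition on the first action, which is independent of the MDP. Let $x_0$ be the $\mathbb R^d$-part of its feature, and let $t_0,t_1,\dots$ be the absolute levels along the trajectory. Nothing is revealed if $t_0=0$. Otherwise put $\bar t=t_0^{\eta/2}$, and call $(t_0,\bar t)$ the *window*.

*Exceptional parameters.* A height $t$ in the window satisfies $\frac\eta2(1-t_0)\le1-t<324\rho^2$. We also have $|x_0-\omega|^2\le C(1-t_0)$, with $C=2$ in a menu state and $C=1/(1-2\epsilon)$ at $s^\star$. So every anchor used in the window satisfies
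$$|x_0-\omega|\le C\rho,\qquad |x_0-c|\le C\rho .$$
In particular, the window uses a scale $\rho<\rho_*$ with probability at most $(C\rho_*)^{d-1}$.

At a scale $\rho\ge\rho_*$, a volume bound leaves at most $C^d$ choices of $c$. Since $1-324\rho^2\le\lambda\le1+\rho^2+1/H$, there are at most $325H\rho^2+2\le C\sqrt d\,K_\rho$ choices of $\lambda$.

Sum the exceptional probabilities of Lemma 3 over these anchors and both signs, using $K_\rho\ge(\rho/\rho_*)^2$. For each counter, the total is at most
$$C^d\sum_{\rho\ge\rho_*}\rho^{d-1}K_\rho^{1-3(d-2)/4}\le C^d\rho_*^{d-1}\sum_{\rho\ge\rho_*}(\rho_*/\rho)^{d/2-4}\le(C\rho_*)^{d-1}.$$
Hence Lemma 3 applies throughout the window at every step, except on an event of probability $T(C\rho_*)^{d-1}$ determined by $(v_+,v_-)$.

We compare this with $\mathcal F$. The beta density gives $\mathbb P(1-w_1^2\le y)\ge y^{(d-1)/2}/d$. Taking $y=d/(d+k)$ yields
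$$\frac1{\mathcal F(k,d)}\ge\frac{e^{-d/2}}d\Big(\frac d{d+k}\Big)^{(d-1)/2}\ge\Big(\frac d{16(d+k)}\Big)^{(d-1)/2}.$$
By (2) and $k\le CHb$, we have $\rho_*^2\le C\sqrt{b/d}\cdot d/(d+k)$. For large $C_0$ the ratio $b/d$ is small, so $(C\rho_*)^{d-1}\le1/\mathcal F(k,d)\le1/R$.

*Remaining parameters.* Fix $(v_+,v_-)$ outside the exceptional event. Stop at the first $i$ with $t_i\ge\gamma\bar t$. This happens no later than the first revealing pair.

Each step uses a fresh seed. Before stopping, there are two cases. If $t_i/\gamma\le t_0$, then $t_{i+1}\le t_0$. Otherwise $t_i/\gamma$ lies in the window and Lemma 3 applies. In both cases
$$\mathbb E\big[t_{i+1}^{k'}\mid\text{past}\big]\le t_i^{k'}+t_0^{k'} .$$
By Markov's inequality for the stopped process, the probability of stopping within $T$ pairs is at most
$$\frac{T\,t_0^{k'}}{(\gamma\bar t)^{k'}}\le TA\,t_0^{(1-\eta)k}.$$
Finally, $t_0$ equals $|x_0^\top w|$ or $2\epsilon$, so $\mathbb E\,t_0^{(1-\eta)k}\le1/R$. Adding the two contributions proves the lemma. ∎

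**Conclusion.** Run the learner on $M_+$ and $M_-$ with the same randomness. By Lemmas 1 and 4, its inputs, including the target policy, coincide except with probability $2nA/R$.

The first action at $s^\star$ has value $\pm\epsilon$ and the second has value $0$. No estimate and no policy has error below $\epsilon$ for both signs. The two success probabilities therefore sum to at most $1+2nA/R$ on average. Soundness forces $n\ge R/(6A)$.

If the oracle and its policies are deterministic and $n<R/(6A)$, some pair $M_+,M_-$ produces identical datasets. The learner then succeeds with probability at most $1/2$ on one of them. ∎

## 8 Discussion

Batch RL is exponentially hard without noise and without a large action space. For deterministic problems, the horizon and the number of actions enter the exponent through the single quantity $k\approx H\ln A$. A good batch distribution should control $k$-th moments of the features.

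Two questions remain. We have not determined the leading constant for arbitrary feature maps when $k$ is comparable to $d$. We also have not located the exact transition to Zanette's continuous-action bound, which should occur when $\ln A$ is of order $d$.

## References

- Amortila, P., Jiang, N., and Xie, T. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
- Barvinok, A. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.
- Falconer, K. Hausdorff dimension and the exceptional set of projections. *Mathematika*, 1982.
- Johnson, E., Pike-Burke, C., and Rebeschini, P. Sample-efficiency in multi-batch reinforcement learning: the need for dimension-dependent adaptivity. *ICLR*, 2024.
- Kaufman, R. On Hausdorff dimension of projections. *Mathematika*, 1968.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
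- Latała, R. and Nayar, P. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 2020.
- Naszódi, M., Nazarov, F., and Ryabogin, D. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 2020.
- Wang, R., Foster, D., and Kakade, S. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021a.
- Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021b.
- Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021a.
- Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., and Szepesvári, C. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021b.
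- Weisz, G., Szepesvári, C., and György, A. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.
- Xiao, C., Lee, I., Dai, B., Schuurmans, D., and Szepesvári, C. The curse of passive data collection in batch reinforcement learning. *AISTATS*, 2022.
- Zanette, A. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*, 2021.

## Appendix A: Proof of Lemma 2

For a function $f$ on $\mathbb R^m$, write
$$\hat f(s)=\int f(y)e^{-is^\top y}dy,\qquad f^*(y)=\sup_{\|z\|_\infty\le1}|f(y+z)| .$$

**A smoothing kernel.** Let $\tau=\alpha/12$. Let $B_1,B_2\subset\mathbb R^m$ be the centered balls of radii $\tau\sqrt m$ and $(\tau+\tau^2)\sqrt m$. Define $\psi_i$ by $\hat\psi_i=\mathbf 1_{B_i}$, and put
$$\Psi=(2\pi)^m\psi_1\psi_2/\operatorname{Vol}(B_1).$$
Then $\hat\Psi=\mathbf 1_{B_1}*\mathbf 1_{B_2}/\operatorname{Vol}(B_1)$ takes values in $[0,1]$ and equals $1$ for $|s|\le\tau^2\sqrt m$.

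Each $\psi_i$ is entire. Taylor expansion over multi-indices $\nu$ and Cauchy–Schwarz give
$$\psi_i^*(y)^2\le e^{\tau m}\sum_\nu\frac{|\partial^\nu\psi_i(y)|^2}{\tau^{|\nu|}\,\nu!}.$$
By Plancherel's identity,
$$\|\psi_i^*\|_2^2\le\frac{e^{\tau m}}{(2\pi)^m}\int_{B_i}e^{|s|^2/\tau}ds\le\frac{e^{5\tau m}\operatorname{Vol}(B_i)}{(2\pi)^m}.$$
Hence
$$\|\Psi^*\|_1\le e^{5\tau m}(1+\tau)^{m/2}\le e^{\alpha m/2}.\tag{5}$$

**Projections of $G$ are smooth.** The set $G$ is analytic, hence measurable. Let $\vartheta$ be its relative volume, and assume $\vartheta>0$. By the Jankov–von Neumann selection theorem, there are measurable maps $z_a:G\to[-1,1]^m$ with
$$\sum_a\mathbb E F_a(U,Up+z_a(p))>e^{\alpha m}\qquad\text{for all }p\in G .$$
Let $p,p'$ be independent and uniform on $G$, and put $X=|p-p'|$. Let $f_a$ be the law of $Up+z_a(p)$ given $U$. The shifts $z_a$ contribute only factors of modulus one to the Fourier transform, so
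$$\mathbb E_U|\hat f_a(s)|^2\le\mathbb E\,e^{-|s|^2X^2/2}.$$
This is integrable in $s$ because $m<N$. Thus $f_a$ is almost surely an $L^2$ density. Plancherel's identity gives
$$\mathbb E_U\|f_a-f_a*\Psi\|_2^2\le\frac1{(2\pi)^m}\,\mathbb E\int_{|s|\ge\tau^2\sqrt m}e^{-|s|^2X^2/2}ds\le\mathbb E\big[X^{-m}e^{-\tau^4mX^2/4}\big].$$
Split the last expectation at $X=K^{1/10}$. The density of $p'$ is at most $1/\vartheta$ times the uniform density on the ball. Integrating $X^{-m}$ over the near part yields
$$\mathbb E_U\|f_a-f_a*\Psi\|_2^2\le W:=e^{-\tau^4mK^{1/5}/4}+2K^{-9N/10}/\vartheta.\tag{6}$$

**Conclusion.** For every $a$ we have $|f_a*\Psi(y)|\le\mathbb E_p\Psi^*(y-Up)$, and this bound does not depend on $a$. Since the $F_a$ sum to one, (5) gives
$$\sum_a\int F_a(U,y)\,|f_a*\Psi(y)|\,dy\le e^{\alpha m/2}.$$

The ball of radius $K^2\sqrt m$ in $\mathbb R^m$ has volume at most $(5K^2)^m$. By Gaussian concentration, the expected mass of $f_a$ outside it is at most $e^{-(K-2)^2m/2}$. Inside it, we bound $f_a-f_a*\Psi$ by Cauchy–Schwarz and (6). Altogether,
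$$e^{\alpha m}<\mathbb E_U\sum_a\int F_af_a\le e^{\alpha m/2}+2^me^{-(K-2)^2m/2}+\big((20K^2)^mW\big)^{1/2}.$$
Now $e^{\alpha m}-e^{\alpha m/2}\ge\alpha/2$. Choose $K_0$ so that, for all $K\ge K_0$ and $m\ge1$,
$$2^me^{-(K-2)^2m/2}\le\frac\alpha4,\qquad (20K^2)^me^{-\tau^4mK^{1/5}/4}\le\frac{\alpha^2}{32}.$$
It follows that
$$\vartheta\le64\,\alpha^{-2}(20K^2)^{N/20}K^{-9N/10}.$$
Since $N\ge20$, this is at most $K^{-3N/4}$ once $K_0\ge1280/\alpha^2$. ∎

## Appendix B: Proof of Theorem 2

**(a)** Work in the span of the features, with the norm $\|z\|_\phi=\sup|\phi^\top z|$. The algorithm returns any $\theta$ that satisfies the Bellman equations of the task at all observed pairs. For either task, the difference $z$ of two solutions satisfies
$$|\phi(s,a)^\top z|\le\gamma\max_{a'}|\phi(s^+,a')^\top z|\tag{7}$$
at every observed pair. We show that the data exclude all $z$ with $\|z\|_\phi=1$.

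Set $\tau=D^{-1/k}/(4k)$ and use trajectories of length $T=\lceil H\ln(1/\tau)\rceil$. Fix $z$ with $\|z\|_\phi=1$. Call a pair a *peak* if it violates (7) by more than $\tau/H$.

If a pair with $|\phi^\top z|=t$ is not a peak, some next action has $|\phi^\top z|=t'$ with $t'-\tau\ge(t-\tau)/\gamma$. Starting from $t>2\tau$, some action sequence therefore reaches a peak after $L$ steps, where $\gamma^L\ge t-\tau$. In particular $L<T$.

The uniform policy takes the designed first action and then follows this sequence with probability at least $A^{-1-L}\ge A^{-1}(t-2\tau)^k$. By Minkowski's inequality, one trajectory finds a peak with probability at least
$$A^{-1}\big(D^{-1/k}-2\tau\big)^k\ge\frac1{2AD}.$$
A peak for $z$ also excludes every $z'$ with $\|z'-z\|_\phi\le\tau/(2H)$. The unit sphere has a net of this radius with at most $(6H/\tau)^{d+1}$ points. A union bound shows that $O(ADd\ln(6H/\tau))$ trajectories suffice.

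**(b)** For the features of Theorem 1, put mass $1/2$ on $(1,\vec0)$ and spread the rest uniformly over the unit vectors $(0,x)$.

For general features and $k\le d$, we use the tensor-power argument of Barvinok (2003); see also Latała and Nayar (2020). Kiefer and Wolfowitz (1960) show that every compact subset of $\mathbb R^J$ carries a distribution with $\sup_x(x^\top y)^2\le J\,\mathbb E(x^\top y)^2$ for all $y$. Apply this to the closure of the tensors $\phi^{\otimes j}$, with $j=\lceil k/2\rceil$. Since $t^k\ge t^{2j}$ on $[0,1]$, we obtain $D\le2\binom{d+j}{j}$. The factor $2$ pays for replacing limit points by actual features.

For $k>d$ we use Naszódi et al. (2020). They show that for $\delta<1/2$, every convex body $S\subset\mathbb R^{d+1}$ with centroid $0$ admits a polytope $P$ with $e^{O(d)}\delta^{-d/2}$ vertices such that $(1-\delta)S\subset P\subset S$. Take $S$ to be the closed convex hull of the vectors $\pm\phi(s,a)$, within its span, and $\delta=d/(4k)$.

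Sample a uniform vertex of $P$, and then a feature from a convex representation of that vertex. Jensen's inequality gives $D\le e^{O(d)}(k/d)^{d/2}$. In both cases, (1) yields the claim.

**(c)** Let $L$ be the least integer with $\gamma^L<\epsilon/2$, so that $A^L\le A(2/\epsilon)^k$. With probability at least $3/4$, a batch of $\lceil A^L\ln(4A^L)\rceil$ uniform trajectories from $s^\star$ contains every action sequence of length $L$.

Form the model in which unobserved pairs terminate with reward zero. It predicts the action values of every policy at $s^\star$ within $\gamma^L$. Evaluating or optimizing in this model solves the task. ∎

## Appendix C: Proof of Proposition 3

Each observed pair defines a polynomial of degree at most two,
$$P_{s,a}(\theta)=\prod_{a'}\big(r(s,a)+\gamma\phi(s^+,a')^\top\theta-\phi(s,a)^\top\theta\big),$$
which vanishes at the true parameter.

In each episode, choose a first action $a$ and a common root $\theta$ of the recorded polynomials, with $|\theta|\le1$, to maximize $\phi(s^\star,a)^\top\theta$. The maximum is at least $V^\star(s^\star)$. After each transition, play an action whose factor vanishes at $\theta$. If there is none, record the polynomial and restart.

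A newly recorded polynomial is linearly independent of the earlier ones, because only it is nonzero at $\theta$. So there are at most $\binom{d+3}2$ restarts. Stop when an episode survives $L$ steps. By telescoping, its discounted reward is at least $V^\star(s^\star)-\gamma^L$.

Return an optimal policy of the model in which unobserved pairs terminate with reward $-1$. This model never overestimates a policy, and its values are at least $-3$. The returned policy therefore has value at least $V^\star(s^\star)-4\gamma^L$. Taking $L=O(H\ln\frac1\epsilon)$ completes the proof. ∎
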